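# Distribution-free transient bounds for the $M^X/G/c$ queue, with applications to control at idle time and catastrophes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the first-come first-served $M^X/G/c$ queue with a single server of speed $c$ that receives the same input. Suppose that both start empty and that the offered load $a$ is finite. Then the distribution functions of their workloads differ by a factor of at most $e^{10a}$, at every time and every level, whatever the number of servers, the batch law and the service law. For $a\le c$ the factor can be replaced by $\exp(a+O(a^{4/5}))$, and the leading term of this exponent is optimal. For the stopped queue, one minus the Laplace transform of the extinction time is within a factor $K_c$ of its single-server value, at every load and with no moment assumption. The best such factor is $\exp(c+O(c^{4/5}))$. For the queue with resurrection and catastrophes we deduce recurrence criteria and two-sided bounds on the mean busy period, the equilibrium empty probability and the mean first effective catastrophe time.

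AMS Subject Classification: Primary 60K25; Secondary 60E15, 60K05.

## 1. Introduction

The transient theory of the single-server queue with Poisson input is explicit for every service law. The ballot theorem gives the probability that the system is empty at time $t$, and one functional equation gives the busy period; see Takács [14] and Asmussen [1]. The multi-server queue of Kiefer and Wolfowitz [11] has no comparable theory. It wastes capacity whenever some, but not all, of its servers are idle, and the amount wasted depends on the joint law of the residual service times.

For exponential service times the waste can be computed. Li and Zhang [12], extending the single-server work of Chen and Renshaw [2], did this for the $M^X/M/c$ queue with state-dependent control at idle time and catastrophes. They obtained the resolvent, the extinction time, recurrence criteria and the first effective catastrophe time. Their formulas consist of the answer for one server of speed $c$, corrected by terms that solve a linear system of order $c$. This raises a question that makes sense for every service law: how large can the correction be?

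Uniform comparisons with one fast server have been studied mainly for the stationary queue length. Li and Goldberg [13] and Hong [9] obtained bounds of the right order $1/(1-\rho)$, where $\rho$ is the traffic intensity, with constants that depend on the service law. For full busy periods, Ghahramani and Wolff [7] give conditions for finite moments. For the empty probability, the best distribution-free lower bound known to us is $(1-\rho)^c$. It comes from Wolff's comparison with random assignment [15, 16], which also underlies the perfect simulation algorithm of Connor and Kendall [4]. This bound has the wrong order as $\rho\uparrow1$ and says nothing when $\rho\ge1$.

We show that the correction is a bounded factor, uniformly in the batch and service laws. The model is as follows.

**Definition 1.1.** There are $c$ servers of unit speed, working first-come first-served (FCFS). Service times are independent with law $F$ on $(0,\infty)$ and mean $m\le\infty$. While the system is occupied, batches of size $j\ge1$ arrive at rate $b_{j+1}$. While it is empty, they arrive at rate $h_j$. Catastrophes occur at rate $\beta\ge0$ and remove all customers. We assume that
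$$0<b:=\sum_{j\ge1}b_{j+1}<\infty,\qquad h:=\sum_{j\ge1}h_j<\infty .$$
The queue is *ordinary* if $h_j=b_{j+1}$ for all $j$ and $\beta=0$. It is *stopped* if $h=\beta=0$.

The model of [12] is the case of exponential $F$. The offered load and the traffic intensity are
$$a=m\sum_{j\ge1}jb_{j+1}\in(0,\infty],\qquad \rho=a/c .$$
The *fast queue* has one server of speed $c$ and the same input. Its quantities carry a superscript $f$.

Let $A(t)$ be the work that arrives at the ordinary queue during $(0,t]$. Let $p_{00}(t)$ be the probability that this queue, started empty, is empty at time $t$. A special case of Theorem 3.1 is the following multi-server form of the ballot theorem. If $a<\infty$, then for all $t>0$,
$$e^{-10a}\,E\Big(1-\frac{A(t)}{ct}\Big)^+\le p_{00}(t)\le E\Big(1-\frac{A(t)}{ct}\Big)^+ .\tag{1.1}$$
The same comparison holds for the whole distribution function of the workload. When $\rho\le1$, the factor can be replaced by $\exp(-a-O(a^{4/5}))$. For single arrivals, a factor of order $e^{-a}$ is already lost in equilibrium with infinitely many servers, so the leading term is optimal.

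Theorem 4.1 compares the Laplace transforms of the extinction times. Its constant depends on $c$ alone, even when $a=\infty$.

Section 2 proves the basic inequality, which holds for arbitrary arrival times and rests on a time reversal. Section 3 treats the ordinary queue and Section 4 the stopped queue. Resurrection and catastrophes are added in Section 5.

## 2. The $c$-server queue with arbitrary arrival times

Let $W(t)$ be the Kiefer–Wolfowitz vector of the servers' workloads, listed in increasing order. Each customer adds its service time to the smallest coordinate, and positive coordinates decrease at unit rate. Write $M(t)$ for the largest coordinate, $V(t)$ for the sum of the coordinates, and $\mathbf 1=(1,\dots,1)$.

We need two classical lemmas, and include their proofs.

**Lemma 2.1.** *Let $x\ge0$. If two queues have the same input and $W(0)\le W'(0)+x\mathbf 1$, then $W(t)\le W'(t)+x\mathbf 1$ for all $t$. Moreover, deleting customers does not delay any remaining customer.*

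*Proof.* Adding a service time to the first coordinate and reordering is a monotone operation that commutes with the addition of $x\mathbf 1$. Between arrivals, use $(w+x-t)^+\le(w-t)^++x$. The same operations are monotone in the service times, and deleting a customer amounts to setting its service time to zero. ∎

Fix arrival times $t_1\le\dots\le t_n$, and let the service times $S_1,\dots,S_n$ be independent with law $F$. Consider rules that serve all the customers on the $c$ servers, without preemption and never before their arrival. Such a rule is *blind* if it decides when to start which customer using only the arrival data, independent randomization, and the service times of customers already started. It may leave servers idle.

**Lemma 2.2** (Wolff [15, 16])**.** *The last departure time under FCFS is stochastically no larger than under any blind rule.*

*Proof.* Let $J_j$ be the time of the $j$th start under the blind rule, and let $\sigma_j$ be the service time that begins then. Clearly $J_j\ge t_j$. By blindness, the $\sigma_j$ are independent with law $F$.

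Run FCFS with service time $\sigma_j$ for the $j$th arrival. Its $j$th start $J'_j$ is the least $s\ge\max(t_j,J'_{j-1})$ such that fewer than $c$ of the numbers $J_i'+\sigma_i$, $i<j$, exceed $s$. If $J_i'\le J_i$ for $i<j$, then $s=J_j$ has these properties. By induction, $J'_j\le J_j$ for all $j$. ∎

Let $D$ be the last departure time under FCFS. In the fast queue the last departure time is
$$D^f=\max_{1\le k\le n}\Big(t_k+\frac{S_k+\dots+S_n}{c}\Big),$$
and $D^f\le D$.

Pathwise bounds in the other direction, in the style of Graham [8], involve the largest of all $n$ service times. They do not give a comparison that is uniform in $n$ on a rare event $\{D^f\le x\}$. The next theorem does. For $m<\infty$, let
$$F^*(L)=\frac1m\int_{(0,L]}s\,F(ds)$$
be the size-biased distribution function.

**Theorem 2.1.** *Suppose that $m<\infty$. For all arrival times $t_1\le\dots\le t_n$, all real $x$ and all $L>0$,*
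$$P(D\le x+2L)\ge F^*(L)^c\,P(D^f\le x).\tag{2.1}$$

*Proof. Step 1: a blind rule.* Attach to the servers $c$ independent stationary renewal processes on $\mathbb R$ with spacing law $F$. At each point of its process, a server starts the first waiting customer, if there is one. Otherwise the point is called unused. Simultaneous points are taken in the order of the servers, after any arrivals at that instant. The service time of a customer is the spacing that begins at its start.

This describes a blind rule. To see this, draw in advance the first point of each process in $[t_1,\infty)$, and proceed forwards in time. At a used point, take the customer's service time as the next spacing. At an unused point, take a fresh variable with law $F$. Each spacing has law $F$ given the past, so the processes have the required joint law.

By Lemma 2.2, it suffices to prove (2.1) for this rule.

*Step 2: reading the processes backwards.* Put $y=x+L$. For server $i$, let $y-U_i$ be the last point not after $y$, and let $y+R_i$ be the next point. The spacing $U_i+R_i$ has law $F^*$. The earlier spacings are independent with law $F$ and independent of $(U_i,R_i)$. Thus
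$$\mathcal A=\{U_i+R_i\le L\text{ for all }i\}$$
has probability $F^*(L)^c$.

Place a marker at each of the points $y-U_i$. At step $j=1,2,\dots$, select the marker nearest to $y$, breaking ties by index. Record its distance $z_j$ from $y$, and move it to the preceding point of its process. Call the length of this move $S_j'$.

Each step reveals a spacing not examined before. Hence the $S'_j$ are independent with law $F$ and independent of $\mathcal A$. The points $y-z_1\ge y-z_2\ge\cdots$ are all the renewal points in $(-\infty,y]$, counted with multiplicity. The least of the $c$ marker distances is at most their average, so on $\mathcal A$,
$$z_j\le\frac1c\Big(\sum_{i=1}^cU_i+\sum_{l<j}S'_l\Big)\le L+\frac{S_1'+\dots+S_j'}c .\tag{2.2}$$

Now let
$$\mathcal B=\Big\{t_{n+1-j}+\frac{S_1'+\dots+S_j'}c\le x\ \text{ for }1\le j\le n\Big\}.$$
This event is independent of $\mathcal A$, and $P(\mathcal B)=P(D^f\le x)$. On $\mathcal A\cap\mathcal B$, (2.2) gives $y-z_j\ge t_{n+1-j}$. In other words,
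$$[t_k,y]\text{ contains at least }n+1-k\text{ renewal points},\qquad 1\le k\le n.\tag{2.3}$$

*Step 3: all customers start by time $y$.* Suppose that (2.3) holds but customer $n$ has not started by time $y$. If $[t_1,y]$ contains no unused point, put $k=1$. Otherwise, let $k$ be the first customer to arrive strictly after the last unused point in this interval. Such a customer exists, because everyone who arrived by that point has started.

In both cases every point of $[t_k,y]$ starts a customer with index at least $k$. By (2.3), all of the customers $k,\dots,n$ have then started, a contradiction.

Each customer leaves at the next point of its server's process. On $\mathcal A\cap\mathcal B$, therefore, everyone has left by time $y+\max_iR_i\le x+2L$. ∎

**Remark 2.1.** Keeping the servers busy with artificial work, so that they become independent renewal processes, is an established device. See Iglehart and Whitt [10], Gamarnik and Goldberg [6], and [9, 13]. Superposed renewal processes were also used for schedule lengths by Coffman, Flatto and Whitt [3]. The additional idea here is Step 2, which recovers the fast queue from the reversed processes, independently of the $c$ spacings that cover $y$.

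A first consequence is a multi-server form of Sparre Andersen's formula.

**Corollary 2.1.** *Consider a $GI/GI/c$ queue with service times $S_j$ and interarrival times $T_j$, such that $ES_1<\infty$ and $P(T_1>S_1)>0$. Suppose that customer $0$ finds the system empty, and let $v_n$ be the probability that customer $n$ does. There is $\delta>0$, depending on $c$ and the two laws, such that $\delta v_n^f\le v_n\le v_n^f$ for all $n$, where*
$$\sum_{n\ge0}v_n^fz^n=\exp\Big\{\sum_{n\ge1}\frac{z^n}nP\Big(\sum_{j=1}^n(S_j-cT_j)\le0\Big)\Big\},\qquad 0\le z<1 .$$

*Proof.* The displayed formula for the fast queue is classical [5, Section XII.7], and $v_n\le v_n^f$ because $D^f\le D$.

Choose $L$ with $F^*(L)>0$, and $\eta>0$ with $p=P(T_1\ge S_1+\eta)>0$. Let $M_n$ be the largest workload found by customer $n$. Theorem 2.1, applied conditionally on the arrival times, gives $P(M_n\le2L)\ge F^*(L)^cv_n^f$.

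We have $M_{j+1}\le(M_j+S_j-T_j)^+$, and $v_n$ is nonincreasing by Lemma 2.1. With $l=\lceil2L/\eta\rceil$, it follows that
$$v_n\ge v_{n+l}\ge p^lF^*(L)^cv_n^f. \qquad ∎$$

## 3. The ordinary $M^X/G/c$ queue

For Poisson input the constant can be made independent of the distributions. The process $A$ is compound Poisson. Its Lévy measure is $\Pi=\sum_{j\geq1}b_{j+1}F_j$, where $F_j$ is the $j$-fold convolution of $F$, and $a=\int s\,\Pi(ds)$.

We use the ballot theorem of Takács [14] in the following form. A unit-speed server with initial work $v$ and compound Poisson input $A'$ is empty at time $T$ with probability
$$E\big[\,1-A'(T)/T\,;\ A'(T)\le T-v\,\big].\tag{3.1}$$
In particular, the fast queue started empty satisfies
$$P(V^f(t)=0)=E\Big(1-\frac{A(t)}{ct}\Big)^+\ge1-\rho .\tag{3.2}$$

We begin with a lemma for a queue that has spare capacity. A customer with arrival time $u$ and service time $s$ is *overdue* at time $t$ if it is still present although $u+s\le t$.

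**Lemma 3.1.** *Consider an $M/G/n$ queue with finite offered load $a'$, started empty. Let $N$ be Poisson with mean $a'$. At any fixed time, the probability that some customer is overdue is at most $E(N-n+1)^+$.*

*Proof.* Let $X_t$ be the number of customers present, and let $N_t$ be the number with $u\le t<u+s$. Then $N_t$ is Poisson with mean at most $a'$, and $X_t-N_t$ is the number of overdue customers.

By time $T$ a customer has received at most $s\wedge(T-u)$ units of service. Therefore $\int_0^T(X_t\wedge n)\,dt\le\int_0^TN_t\,dt$, and so
$$\int_0^T1\{X_t>N_t,\ N_t<n\}\,dt\le\int_0^T(X_t\wedge n-N_t\wedge n)\,dt\le\int_0^T(N_t-n)^+dt .$$
Taking expectations,
$$\frac1T\int_0^TP(X_t>N_t)\,dt\le P(N\ge n)+E(N-n)^+=E(N-n+1)^+ .$$
By Lemma 2.1, adding earlier arrivals can only delay customers, so $P(X_t>N_t)$ is nondecreasing in $t$. Let $T\to\infty$. ∎

**Theorem 3.1.** *Let the ordinary $M^X/G/c$ queue and the fast queue start empty, and suppose that $a<\infty$. Then for all $t\ge0$ and $x\ge0$,*
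$$\kappa\,P(V^f(t)\le cx)\le P(M(t)\le x)\le P(V(t)\le cx)\le P(V^f(t)\le cx),\tag{3.3}$$
*where one may take*

(i) *$\kappa=e^{-10a}$, at every load;*

(ii) *$\kappa=\exp(-a-Ca^{4/5})$, if $a\le c$. Here $C$ is an absolute constant.*

*Proof.* The last two inequalities in (3.3) follow from $V^f(t)\le V(t)\le cM(t)$. We prove the first.

*Step 1: reduction to single arrivals.* Serve the batches in order of arrival, and let one server process each batch from beginning to end. This rule is blind. By Lemma 2.2, applied to the arrivals in $(0,t]$, it can only make $M(t)$ stochastically larger. It does not change $V^f$ or $a$.

We may therefore assume that customers arrive singly, and that their arrival and service times $(u,s)$ form a Poisson process with intensity $du\,\Pi(ds)$. Then $F^*(L)=a^{-1}\int_{(0,L]}s\,\Pi(ds)$.

*Step 2: removing the shift in (2.1).* Put
$$\gamma(L,T)=P\big(W(T)=0\mid W(0)=2L\mathbf 1\big).$$
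Theorem 2.1, applied conditionally on the arrival times in $(0,t]$, gives
$$P(M(t)\le x+2L)\ge F^*(L)^cP(V^f(t)\le cx).$$
By Lemma 2.1, a queue started below $(x+2L)\mathbf 1$ is below $x\mathbf 1$ after time $T$ with probability at least $\gamma(L,T)$. The same lemma shows that $P(M(t)\le x)$ is nonincreasing in $t$. Hence
$$P(M(t)\le x)\ge P(M(t+T)\le x)\ge F^*(L)^c\,\gamma(L,T)\,P(V^f(t)\le cx).\tag{3.4}$$

It remains to choose $L$ and $T\ge2L$. Starting from $2L\mathbf 1$ has the same effect as postponing all arrivals in $(0,2L]$ to time $2L$. By Lemma 2.2, we may thus bound $\gamma(L,T)$ from below by using any blind rule.

*Step 3: proof of (i).* If $a\le c/2$, assign the customers to the servers independently and uniformly. This gives $c$ independent single-server queues of load $\rho$. By (3.1),
$$P(M(t)=0)\ge(1-\rho)^c\ge e^{-2a},$$
which suffices.

If $a>c/2$, choose $L$ so that
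$$\int_{(0,L)}s\,\Pi(ds)\le\frac c2\le\int_{(0,L]}s\,\Pi(ds),$$
and let $T=5L$. Since $\log z\le z/e$,
$$F^*(L)^c\ge(2\rho)^{-c}\ge e^{-2a/e}.$$

Since $L\,\Pi([L,\infty))\le a$, the probability that no customer with $s\ge L$ arrives in $(0,T]$ is at least $e^{-5a}$. Condition on this event, and assign the customers uniformly at random. Let $ZT$ be the work sent to one server during $(0,T]$, so that $EZ\le1/2$. By (3.1), that server is empty at time $T$ with probability
$$E[1-Z;\ Z\le3/5]\ge E(1-5Z/3)\ge1/6 .$$
The servers are independent and $c<2a$. Therefore
$$F^*(L)^c\gamma(L,T)\ge e^{-2a/e}\,e^{-5a}\,36^{-a}\ge e^{-10a},$$
and (i) follows from (3.4).

*Step 4: proof of (ii) when $a$ is large and $a\le c\le4a$.* Below, "large" means larger than an absolute constant. Put
$$\varepsilon=c^{-1/5},\qquad d=\lceil c^{3/5}\rceil,\qquad n=c-d .$$
For large $a$ we have $\varepsilon\le1/2$ and $2d<\varepsilon a$. Choose $L$ so that
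$$\int_{(L,\infty)}s\,\Pi(ds)\le\varepsilon a\le\int_{[L,\infty)}s\,\Pi(ds).\tag{3.5}$$
Then
$$F^*(L)^c\ge(1-\varepsilon)^c\ge e^{-2\varepsilon c}.\tag{3.6}$$
Let $T_0=5cL/d$ and $T=2L+T_0$.

Use the following blind rule. Reserve $d$ servers for the customers who arrive in $(0,2L]$, and give all later customers to the other $n$ servers. Each group works FCFS.

By (3.5), with probability at least $e^{-2\varepsilon c}$ no customer of the first group has $s>L$. Given this, Markov's inequality shows that the total work of the group is at most $4cL$ with probability at least $1/2$. In that case the group has left by time $2L+4cL/d+L\le T$. The two groups are independent, so
$$\gamma(L,T)\ge\tfrac12e^{-2\varepsilon c}\,q,\tag{3.7}$$
where $q$ is the probability that an $n$-server queue, started empty and receiving the full input, is empty at time $T_0$.

To estimate $q$, let
$$\Gamma=\{(u,s):u>0,\ s>0,\ u+s\le T_0\}.$$
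Let $P_\Gamma$ be the law of the input restricted to $\Gamma$. Let $\mathcal E$ be the set of configurations in $\Gamma$ that $n$ servers finish by time $T_0$. The number of arrivals in $(0,T_0]$ that lie outside $\Gamma$ is Poisson with mean $\int(s\wedge T_0)\,\Pi(ds)\le a$, and is independent of the input in $\Gamma$. Hence
$$q\ge e^{-a}P_\Gamma(\mathcal E).\tag{3.8}$$

We now thin the input slightly. Choose $\alpha>0$ such that $g(s)=\min(1,\alpha s)$ satisfies $\int sg(s)\,\Pi(ds)=2d$. By (3.5), $2d\ge g(L)\varepsilon a$. Thus $g(L)<1$ and
$$\alpha L\le\frac{2d}{\varepsilon a}\le\frac{8d}{\varepsilon c}.\tag{3.9}$$

The measure $\Pi'=(1-g)\Pi$ has load $a'=a-2d\le n-d$. Let $N$ be Poisson with mean $a'$, and put $z=d/(2c)$. The inequalities $v^+\le e^{zv}/z$ and $e^z-1\le z+z^2$ give
$$E(N-n+1)^+\le z^{-1}\exp\{cz^2-z(d-1)\}\le\frac{2c}d\exp\Big(1-\frac{d^2}{4c}\Big).$$
This is at most $1/2$ for large $a$.

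By Lemma 3.1, with probability at least $1/2$ the $n$-server queue with input $\Pi'$ has no overdue customer at time $T_0$. In that case all its customers in $\Gamma$ have left. By Lemma 2.1, this remains true when the customers outside $\Gamma$ are deleted. So $P'_\Gamma(\mathcal E)\ge1/2$, where $P'_\Gamma$ is the law of the thinned input on $\Gamma$.

The density of $P'_\Gamma$ with respect to $P_\Gamma$ is $\exp(\int_\Gamma g\,du\,d\Pi)\prod_i(1-g(s_i))$. Its second moment is $\exp(\int_\Gamma g^2\,du\,d\Pi)$. By (3.9),
$$\int_\Gamma g^2\,du\,d\Pi\le T_0\,\alpha\int sg(s)\,\Pi(ds)=10c\alpha L\le\frac{80d}\varepsilon .$$
The Cauchy–Schwarz inequality now yields $P_\Gamma(\mathcal E)\ge\frac14e^{-80d/\varepsilon}$. Together with (3.6)–(3.8), this gives
$$F^*(L)^c\gamma(L,T)\ge\tfrac18\exp\big(-a-4\varepsilon c-80d/\varepsilon\big).$$
Both $\varepsilon c$ and $d/\varepsilon$ are $O(a^{4/5})$, so (3.4) proves (ii) in this case.

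*Step 5: the remaining cases of (ii).* If $a$ is large and $c>4a$, use only $c'=\lceil2a\rceil$ of the servers. By Lemma 2.2, Step 4 and (3.2),
$$P(M(t)=0)\ge\tfrac12\exp(-a-O(a^{4/5})),$$
which suffices. If $a$ is at most an absolute constant $a_0$, then (ii) follows from (i) as soon as $C\ge9a_0^{1/5}$. ∎

Taking $x=0$ in (3.3) and using (3.2) gives (1.1). Define
$$\kappa_c=\max\{e^{-10c},\ \exp(-c-Cc^{4/5})\}.$$
Then Theorem 3.1 and (3.2) also give the following bound.

**Corollary 3.1.** *If $\rho<1$, then for every $t$,*
$$p_{00}(t)\ge(1-\rho)\exp(-a-Ca^{4/5})\qquad\text{and}\qquad p_{00}(t)\ge\kappa_c(1-\rho).$$

**Remark 3.1.** Suppose that customers arrive singly and $\rho<1$. The queue can be empty only when the infinite-server queue with the same input is empty, so $\lim_tp_{00}(t)\le e^{-a}$. On the other hand, (3.2) tends to $1-\rho$. Taking $c=\lceil2a\rceil$ shows that no factor depending only on $a$ can exceed $2e^{-a}$. Thus the leading term in Theorem 3.1(ii) is optimal.

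We have not optimized the number $10$ or the error term. We do not know whether (1.1) holds with the factor $e^{-a}$.

## 4. The stopped $M^X/G/c$ queue

From now on $a=\infty$ is allowed. Put
$$\phi(\theta)=\int(1-e^{-\theta s})\,\Pi(ds).$$
The function $c\theta-\phi(\theta)$ is strictly convex, vanishes at $0$ and tends to infinity. For $\lambda>0$, the equation
$$c\theta-\phi(\theta)=\lambda\tag{4.1}$$
therefore has a unique positive root $\theta(\lambda)$, and $\phi'(\theta(\lambda))<c$. Define
$$u(\lambda)=\int e^{-\theta(\lambda)s}F(ds),\qquad u=\lim_{\lambda\downarrow0}u(\lambda).$$
Since $\phi'(0+)=a$, we have $u=1$ if and only if $\rho\le1$. Moreover, for $k\geq1$,
$$\lim_{\lambda\downarrow0}\frac{1-u(\lambda)^k}\lambda=\begin{cases}km/(c-a),&\rho<1,\\ \infty,&\rho\ge1.\end{cases}\tag{4.2}$$
For exponential service times, $u(\lambda)$ is the root that bears this name in [12].

The constant in Theorem 3.1(i) deteriorates as the load grows. For Laplace transforms, a change of measure removes this dependence.

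**Lemma 4.1.** *For every ordinary $M^X/G/c$ queue and every $\lambda>0$, the transform $r_{00}(\lambda)=\int_0^\infty e^{-\lambda t}p_{00}(t)\,dt$ satisfies*
$$\frac{\kappa_c}{c\,\theta(\lambda)}\le r_{00}(\lambda)\le\frac1{c\,\theta(\lambda)} .$$

*Proof.* Write $\theta=\theta(\lambda)$. Let $P_\theta$ be the law of the ordinary queue with batch rates $b_{j+1}u(\lambda)^j$ and service law $e^{-\theta s}F(ds)/u(\lambda)$. Its offered load is $a_\theta=\phi'(\theta)<c$. On the input up to time $t$,
$$dP_\theta=e^{-\theta A(t)+\phi(\theta)t}\,dP .$$
By (4.1), it follows that
$$e^{-\lambda t}p_{00}(t)=E_\theta\big[e^{-\theta(ct-A(t))};\ W(t)=0\big].\tag{4.3}$$

Define the empty time and its inverse by
$$\ell(t)=\int_0^t1\{W(s)=0\}\,ds,\qquad \sigma(x)=\inf\{t:\ell(t)>x\}.$$
Empty and busy periods form an alternating renewal process. By Corollary 3.1, under $P_\theta$ its cycles have finite mean, and almost surely
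$$\ell(t)/t\to\pi\ge\kappa_c(1-a_\theta/c).$$

The queue is empty at time $\sigma(x)$. Hence $Y(x)=c\sigma(x)-A(\sigma(x))$ is the total idle time of the $c$ servers up to $\sigma(x)$. It equals $cx$ plus the idle time accumulated during the busy periods, and these periods occur as a Poisson process on the $x$ scale. Thus $Y$ is a subordinator with $Y(x)\ge cx$. By the law of large numbers, $Y(x)/x\to(c-a_\theta)/\pi$. Consequently
$$E_\theta Y(x)=x(c-a_\theta)/\pi\le cx/\kappa_c .$$

Integrating (4.3) gives
$$r_{00}(\lambda)=\int_0^\infty E_\theta e^{-\theta Y(x)}\,dx.$$
The upper bound follows from $Y(x)\ge cx$, and the lower bound from Jensen's inequality. ∎

Start the stopped queue with $k\ge1$ customers, none of whom has received any service. Let $\tau_0\le\infty$ be its extinction time, and put $f_k(\lambda)=E_ke^{-\lambda\tau_0}$.

**Theorem 4.1.** *For each $c$ there is a finite constant $K_c$ such that, for all batch rates, all service laws, all $k\ge1$ and all $\lambda>0$,*
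$$1-u(\lambda)^k\le1-f_k(\lambda)\le K_c\big(1-u(\lambda)^k\big).\tag{4.4}$$
*For $c\ge2$, the least such constant satisfies*
$$\frac{e^{c-1}-1}{c-1}\le K_c\le\frac c{\kappa_c}.$$
*In particular, $\log K_c=c+O(c^{4/5})$.*

*Proof.* Condition on the initial service times, and let $v$ be their sum. Write $\theta=\theta(\lambda)$.

The fast queue empties when $ct-A(t)$ first reaches $v$. Up to that time the martingale $\exp\{\theta(ct-A(t))-\lambda t\}$ is bounded, so $Ee^{-\lambda\tau_0^f}=e^{-\theta v}$. Since $\tau_0\ge\tau_0^f$, averaging over $v$ gives $f_k(\lambda)\le u(\lambda)^k$.

For the other inequality, let the input continue after $\tau_0$. Let $W^0$ be the ordinary queue that starts empty and receives the same arrivals after time $0$. Define $\ell$ and $\sigma$ from $W^0$ as above. We claim that
$$W(t)\le W^0(t)+(v-\ell(t))^+\mathbf 1 .$$
This holds at time $0$. Lemma 2.1 preserves it during the busy periods of $W^0$. During an empty period of $W^0$ there are no arrivals, and the positive coordinates on both sides decrease at unit rate. This proves the claim, and hence $\tau_0\le\sigma(v)$.

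The process $\sigma$ is a subordinator, killed if an infinite busy period occurs. Since $r_{00}(\lambda)=\int_0^\infty Ee^{-\lambda\sigma(x)}dx$, its Laplace exponent is $1/r_{00}(\lambda)$. With $K=c/\kappa_c\geq1$, Lemma 4.1 gives
$$1-Ee^{-\lambda\sigma(v)}=1-e^{-v/r_{00}(\lambda)}\le1-e^{-K\theta v}\le K(1-e^{-\theta v}).$$
Averaging over $v$ proves (4.4) with the constant $K$.

Finally, take single arrivals, $a=c-1$ and $k=1$. The limiting empty probability is $(1+bE_1\tau_0)^{-1}$, and by Remark 3.1 it is at most $e^{-(c-1)}$. Thus $E_1\tau_0\ge(e^{c-1}-1)/b$. The limit in (4.2) is $m=(c-1)/b$. Dividing (4.4) by $\lambda$ and letting $\lambda\downarrow0$ gives the lower bound on $K_c$. ∎

The next result is the counterpart, for general service times, of [12, Theorem 2.3].

**Corollary 4.1.** *Let $e_k=P_k(\tau_0<\infty)$.*

(i) *We have $1-u^k\le1-e_k\le K_c(1-u^k)$. In particular, $e_k=1$ if and only if $\rho\le1$.*

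(ii) *If $\rho\ge1$, then $E_k\tau_0=\infty$. If $\rho<1$, then*
$$\frac{km}{c-a}\le E_k\tau_0\le K_c\,\frac{km}{c-a}.$$

*Proof.* For (i), let $\lambda\downarrow0$ in (4.4). For (ii), divide by $\lambda$ first and use (4.2). ∎

## 5. The $M^X/G/c$ queue with resurrection and catastrophes

We return to Definition 1.1, with $h>0$ and the queue started empty. Following [12], write
$$H(s)=\sum_{j\ge1}h_js^j,\qquad \mu_1=\sum_{j\ge1}jh_j .$$
Put
$$G(\lambda)=\sum_{k\ge1}h_k(1-f_k(\lambda)),\qquad G^f(\lambda)=h-H(u(\lambda)).$$
The function $G^f$ is explicit. Since the constant in Theorem 4.1 does not depend on $k$, every choice of the rates $h_k$ satisfies
$$G^f(\lambda)\le G(\lambda)\le K_cG^f(\lambda).\tag{5.1}$$

Call the queue *recurrent* if its busy periods are almost surely finite, and *positive recurrent* if they have finite mean.

**Theorem 5.1.** *Let $h>0$ and $\beta=0$.*

(i) *The Laplace transform $\tilde r_{00}$ of the empty probability satisfies*
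$$\frac1{\lambda+K_cG^f(\lambda)}\le\tilde r_{00}(\lambda)\le\frac1{\lambda+G^f(\lambda)},\qquad\lambda>0 .$$

(ii) *The queue is recurrent if and only if $\rho\le1$.*

(iii) *It is positive recurrent if and only if $\rho<1$ and $\mu_1<\infty$. In that case the mean busy period $B$ satisfies*
$$\frac{\mu_1m}{h(c-a)}\le B\le K_c\,\frac{\mu_1m}{h(c-a)} .$$

*Proof.* Empty periods are exponential with rate $h$, and a busy period begins with $k$ customers with probability $h_k/h$. The renewal equation gives $\tilde r_{00}(\lambda)=1/(\lambda+G(\lambda))$, so (i) follows from (5.1). For (ii) and (iii), average Corollary 4.1 over $k$ with the weights $h_k/h$. ∎

Now let $\beta>0$. A catastrophe is *effective* if it finds the system occupied. Let $C_{00}$ be the time of the first effective catastrophe.

**Theorem 5.2.** *Let $h>0$ and $\beta>0$.*

(i) *The equilibrium empty probability $\pi_0$ satisfies*
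$$\frac\beta{\beta+K_cG^f(\beta)}\le\pi_0\le\frac\beta{\beta+G^f(\beta)} .$$

(ii) *The first effective catastrophe time satisfies*
$$\frac1{K_cG^f(\beta)}\le E(C_{00})-\frac1\beta\le\frac1{G^f(\beta)} .$$

(iii) *Suppose also that $h_j=b_{j+1}$ for all $j$ and that $a<\infty$. Let the fast queue suffer the same catastrophes. Then (3.3) holds, with the same values of $\kappa$, at every time and in equilibrium.*

*Proof.* A busy period ends at the earlier of the extinction time and an independent exponential time with rate $\beta$. It therefore ends in a catastrophe with probability $G(\beta)/h$, and its mean length is $G(\beta)/(h\beta)$. The alternating renewal theorem gives
$$\pi_0=\frac\beta{\beta+G(\beta)} .$$

The number of cycles up to and including the first effective catastrophe is geometric with mean $h/G(\beta)$. By Wald's identity,
$$E(C_{00})=\frac h{G(\beta)}\Big(\frac1h+\frac{G(\beta)}{h\beta}\Big)=\frac1{G(\beta)}+\frac1\beta .$$
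For exponential service times, these two identities are those of [12, Section 4]. Combining them with (5.1) proves (i) and (ii).

For (iii), condition on the catastrophe times. At time $t$, each queue is then an ordinary queue that started empty at the last catastrophe, or at time $0$ if there has been none. Apply Theorem 3.1 and average over the elapsed time. In equilibrium this time is exponential with rate $\beta$, and the same argument applies. ∎
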